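# THE VALUE FUNCTIONS OF CONVEX QUADRATIC PROGRAMS

Claude

*Autonomous unpublished manuscript*

This paper determines which functions of the coupling variables can remain when the block variables of a convex quadratic program are eliminated by minimization. Such a value function is always convex and piecewise quadratic on a polyhedron. We prove that a function of this kind is a value function if and only if it is a piecewise affine function plus a sum of squares of piecewise affine functions. On a bounded polyhedron there is an equivalent intrinsic condition on chains of segments along which the function is affine.

Every convex piecewise quadratic function which is strictly convex, or finite and differentiable everywhere, is a value function. An explicit one with two variables and four pieces is not. The block is obtained by repeatedly folding the space of its variables. Its size cannot be bounded in terms of the dimension and the number of pieces.

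## 1. Introduction

Partitioning methods treat a program with block diagonal constraints and a few coupling variables $y$ by removing the variables of each block. The block then acts on the rest of the problem only through its value function $\varphi(y)$, its least cost for given $y$. Rosen [1] carried out the elimination with a basis of the active constraints. Grigoriadis [2] used their pseudoinverse, in order to admit nonlinear blocks, and tested the method on strictly convex quadratic programs. Both methods build the reduced problem for one set of active constraints at a time. We ask what the complete elimination can produce, since any special property of $\varphi$ is one which a coordinating method might exploit.

For linear blocks the answer is classical: the value functions are the convex piecewise affine functions. For convex quadratic blocks, $\varphi$ is known to be convex and piecewise quadratic (Rockafellar–Wets [3], Bemporad et al. [4]). The structure of such functions has been studied by Sun [5] and by Cui et al. [6]. By quadratic programming duality, the value functions are also the proper functions of the form

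$$\sup\{u\cdot(Ay+b)-\tfrac12u'Qu \mid u\in U\},$$

with $U$ a polyhedron and $Q$ positive semidefinite, on which extended linear-quadratic programming is based (Rockafellar [7]). Converse results are available for the *solutions* of parametric programs (Baes–Diehl–Necoara [8], Hempel–Goulart–Lygeros [9]), but they do not prescribe the optimal value of a quadratic program. We know of no earlier characterization of the values.

Theorem 2.1 gives one. We also show the following.

- The value functions of strictly convex quadratic programs are exactly the strictly convex piecewise quadratic functions. Blocks of least distance type, for which the elimination of [2] is exact on each nondegenerate face, already produce all of them (theorem 5.1).
- Every piecewise affine gradient of a convex function on the whole space is, up to scaling, part of a Euclidean projection onto a polyhedron (theorem 5.2).
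- With two or more coupling variables, some convex piecewise quadratic functions come from no convex quadratic program (theorem 6.1).

Geometrically, we write $\varphi$ in terms of the squared length of a piecewise affine map $z$, and take the convex hull of the graph of $z$ as the feasible set. This hull usually contains points which are too cheap. Folding the range of $z$ preserves lengths and brings different parts of the graph closer together. We show that finitely many foldings remove all the cheap points.

For a small example, let $\varphi(y)=y^2/2$ for $y\le0$ and $\varphi(y)=2y^2$ for $y\ge0$. Then $\varphi=z^2/2$ with $z=\max(y,2y)$. The hull of the graph is $\{x\ge y,\ x\ge2y\}$, and minimizing $x^2/2$ over it gives the wrong value $0$ for $y<0$. After $z$ is folded to $|z|$, the hull is $\{x\ge-y,\ x\ge2y\}$ and the minimum is $\varphi(y)$.

Reflections were used to construct linear programs by Ben-Tal–Nemirovski [10]. Our foldings come from the theorem on piecewise linear isometries of polyhedra which originates with Zalgaller [11].

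Section 2 states the problem and the main theorem. Section 3 develops the folding method, and section 4 applies it. Positive results are collected in section 5; counterexamples and the size of the block are treated in section 6. *Appendix 1* contains two quoted theorems and two lemmas on polyhedra. *Appendix 2* works out a small example.

## 2. The quadratic block (*P*)

Let $x\in\mathbb R^n$, $y\in\mathbb R^{n_0}$, and let $f(x,y)$ be a convex quadratic function. A block with $m$ constraints is the problem

$$P(y):\qquad \varphi(y)=\min_x\{f(x,y)\mid B'x+D'y\le h\}.\tag{2.1}$$

We assume that it is feasible for some $y$ and bounded below for every $y$. The minimum is then attained (Frank–Wolfe [12]) for all $y$ in the polyhedron $Y$ of feasible values. Any function obtained in this way, for any $n$ and $m$, is called a *value function*. A prime denotes transposition, $\|\cdot\|$ the Euclidean norm, and ri the relative interior.

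*Definition 2.1:* A map on a polyhedron $Y$ is *piecewise affine* (*piecewise quadratic*) if $Y$ is a finite union of polyhedra on each of which the map is affine (a polynomial of degree at most two). It is *piecewise linear* if the polyhedra are cones and the pieces are linear. All such maps are continuous. □

*Definition 2.2:* A *square decomposition* of $\varphi$ on $Y$ is an identity

$$\varphi(y)=l(y)+\tfrac12\|z(y)\|^2\tag{2.2}$$

in which the real function $l$ and the vector function $z$ are piecewise affine. It is *tight* if for every $y\in Y$ there is a vector $g$ such that

$$\varphi(\bar y)\ge\varphi(y)+g\cdot(\bar y-y)+\tfrac12\|z(\bar y)-z(y)\|^2\quad\text{for all }\bar y\in Y.\ \square\tag{2.3}$$

*Definition 2.3:* A *chain* is a polygonal path in $Y$ on each of whose segments $\varphi$ is affine. □

**Theorem 2.1:** Let $\varphi$ be convex and piecewise quadratic on a nonempty polyhedron $Y$. Consider the statements:

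(a) $\varphi$ is a value function.

(b) $\varphi$ has a square decomposition.

(c) There is an $N$ such that any two points joined by a chain are joined by a chain of at most $N$ segments.

Then (a) and (b) are equivalent, and they imply (c). If $Y$ is bounded, all three are equivalent.

The theorem is the combination of lemma 2.1, theorem 4.1 and theorem 5.3. We will use several times that, along any segment and apart from finitely many points, (2.2) gives

$$\ddot\varphi=\|\dot z\|^2.\tag{2.4}$$

In particular, $z$ is constant on every chain.

**Lemma 2.1:** A value function has a square decomposition with at most $2^m$ pieces.

*Proof:* Write $f=l_0+\frac12\|L(x,y)\|^2$ with $l_0$ affine and $L$ linear. Two solutions of $P(y)$ give the same value of $L$, since otherwise their midpoint would be better. Hence they also give the same value of $l_0$. Call these values $z(y)$ and $l(y)$.

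For each set $I$ of rows, consider the triples $(x,y,u)$ which satisfy the Kuhn–Tucker conditions with the rows in $I$ active and all other multipliers zero. They form a polyhedron. Its image under $(y,l_0,L)$ is a polyhedron inside the graph of $(l,z)$, and is therefore the graph of an affine map. These $2^m$ images cover the graph. □

**Lemma 2.2:** Let (2.2) be tight, and let $S$ be the closed convex hull of $\{(y,l(y),z(y))\mid y\in Y\}$. Then $S$ is a polyhedron and

$$\varphi(y)=\min\{x_0+\tfrac12\|x\|^2\mid (y,x_0,x)\in S\}.\tag{2.5}$$

*Proof:* The closed convex hull of finitely many polyhedra is a polyhedron. The projection of $S$ on the $y$-space is $Y$. Fix $y\in Y$. By (2.2) and (2.3), the linear inequality

$$x_0+z(y)\cdot x-\tfrac12\|z(y)\|^2\ge\varphi(y)+g\cdot(\bar y-y)$$

holds at every point $(\bar y,x_0,x)$ of the graph, and hence on $S$. Its left side is at most $x_0+\frac12\|x\|^2$. Taking $\bar y=y$ shows that the minimum in (2.5) is at least $\varphi(y)$. The point $(y,l(y),z(y))$ attains this value. □

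## 3. The folding method

*Definition 3.1:* A *folding* of $\mathbb R^n$ is a piecewise linear map $\Phi$ from $\mathbb R^n$ into some Euclidean space such that $\|\Phi a\|=\|a\|$ for all $a$. □

Each piece of a folding is an isometry. Thus a folding does not increase distances, or equivalently

$$\Phi a\cdot\Phi\bar a\ge a\cdot\bar a.\tag{3.1}$$

A composition of foldings is a folding. By a *fan* we mean the cones, of all dimensions, into which $\mathbb R^n$ is cut by finitely many hyperplanes through the origin, including the coordinate hyperplanes.

**Lemma 3.1:** Let the folding $\Phi$ be linear on the cones of a fan, and let $\sigma$ be one of these cones, with span $E$. There are a linear isometry $A$ defined on $E$ and a folding $\psi$ of $E^\perp$, with values orthogonal to $AE$, such that near every point of ri $\sigma$

$$\Phi(u+v)=Au+\psi v;\qquad u\in E,\ v\in E^\perp.\tag{3.2}$$

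*Proof:* Near $p\in\operatorname{ri}\sigma$, only the cones $\sigma_1$ having $\sigma$ as a face occur, and each coincides there with $\sigma_1+E$. On $\sigma_1$ the map $\Phi$ agrees with a linear isometry of its span. All these isometries have the same restriction $A$ to $E$, so they carry vectors orthogonal to $E$ into vectors orthogonal to $AE$. Their restrictions to the cones $(\sigma_1+E)\cap E^\perp$ are the pieces of $\psi$. □

**Theorem 3.1:** Let finitely many triples $(K,\bar K,\gamma)$ be given, where $K,\bar K$ are polyhedral cones in $\mathbb R^n$ and $\gamma$ is bilinear on $\operatorname{span}K\times\operatorname{span}\bar K$. Suppose that, for some $\theta\in(0,1)$, every triple satisfies

$$\gamma(a,\bar a)+\tfrac12(1-\theta)\|a-\bar a\|^2\ge0\quad\text{on }K\times\bar K.\tag{3.3}$$

Then there is a folding $\Phi$ such that every triple satisfies

$$\Gamma_\Phi(a,\bar a):=\gamma(a,\bar a)+\Phi a\cdot\Phi\bar a-a\cdot\bar a\ge0\quad\text{on }K\times\bar K.\tag{3.4}$$

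*Proof:* Call $\Phi$ *good at* $p$ if (3.4) holds for every triple whenever $a\in K$ and $\bar a\in\bar K$ are close enough to $p$. By (3.1), goodness survives composition with a further folding. We prove the following assertion for $k=n,n-1,\ldots,0$.

> If $\Phi$ is good outside finitely many subspaces of dimension at most $k$, then some folding $\tilde\Phi=\Psi\Phi$ is good outside finitely many subspaces of dimension less than $k$.

The identity satisfies the hypothesis for $k=n$. After the case $k=0$ we have a folding which is good at the origin, and (3.4) follows by homogeneity.

Choose a fan on whose cones $\Phi$ is linear, and whose hyperplanes include those defining the cones $K,\bar K$ and the excluded subspaces. Then $\Phi$ is good outside the cones of dimension at most $k$. It suffices to make $\tilde\Phi$ good on ri $\sigma$ for each $k$-dimensional cone $\sigma$, apart from finitely many proper subspaces of $E=\operatorname{span}\sigma$. Only triples with $\sigma\subseteq K\cap\bar K$ impose a condition there.

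*Step 1: terms of order zero and one.* By (3.3), $\gamma(p,p)\ge0$ on $\sigma$. If $\gamma(p,p)>0$, then (3.4) holds near $p$ for any folding. If the form $\gamma(u,u)$ is not identically zero on $E$, its zeros in ri $\sigma$ are critical points. They lie in a proper subspace, which we exclude. We may therefore assume that $\gamma(u,u)=0$ on $E$.

Near a point of ri $\sigma$, the cones $K,\bar K$ coincide with $E+T$ and $E+\bar T$, where $T=(K+E)\cap E^\perp$ and $\bar T=(\bar K+E)\cap E^\perp$. For $p\in\operatorname{ri}\sigma$, the left side of (3.3) has a minimum at $(p,p)$. Hence

$$\gamma(w,p)\ge0\ \ (w\in E+T),\qquad\gamma(p,\bar w)\ge0\ \ (\bar w\in E+\bar T).$$

In particular $\gamma$ vanishes on $E\times E$. Put

$$T_0=\{v\in T\mid\gamma(v,E)=0\},\qquad\bar T_0=\{\bar v\in\bar T\mid\gamma(E,\bar v)=0\}.$$

A linear function which is nonnegative on ri $\sigma$ and zero at one of its points vanishes on $E$. Thus, for every $p\in\operatorname{ri}\sigma$,

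$$\gamma(v,p)>0\ \ (v\in T\setminus T_0),\qquad\gamma(p,\bar v)>0\ \ (\bar v\in\bar T\setminus\bar T_0).\tag{3.5}$$

*Step 2: terms of order two.* Let $v\in T_0$ and $\bar v\in\bar T_0$ be unit vectors. Applying (3.3) to $p+rv$ and $p+r\bar v$ with $r>0$ small gives

$$\gamma(v,\bar v)\ge-(1-\theta)(1-v\cdot\bar v).\tag{3.6}$$

Fix $p_0\in\operatorname{ri}\sigma$ and a small $r>0$. The compact sphere $\{p_0+rv\mid v\in E^\perp,\ \|v\|=1\}$ meets no cone of dimension at most $k$, so $\Phi$ is good at all its points. Hence there is a $\delta\in(0,1)$ such that (3.4) holds for pairs of its points less than $r\delta$ apart. By (3.2), this means that for unit vectors $v\in T_0$, $\bar v\in\bar T_0$,

$$\gamma(v,\bar v)+\psi v\cdot\psi\bar v-v\cdot\bar v\ge0\quad\text{if }\|v-\bar v\|<\delta.\tag{3.7}$$

One $\delta$ serves for all $\sigma$ and all triples. Put $\epsilon=\theta\delta^2/2$.

*Step 3: the new folding.* On the target space of $\Phi$ choose a polyhedral norm $\|\cdot\|_o$ with

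$$(1-\epsilon/4)\|w\|\le\|w\|_o\le(1-\epsilon/8)\|w\|.$$

Let $\rho(w)$ be the distance, in this norm, from $w$ to the union of the subspaces $AE$ belonging to the $k$-dimensional cones. The function $\rho$ is piecewise linear, and its gradients have length less than one. Therefore the pieces of $\|w\|^2-\rho(w)^2$ are positive definite forms. By lemma A.1 this function equals $\|\chi(w)\|^2$ for a piecewise linear $\chi$. Then $\Psi=(\rho,\chi)$ is a folding, and we put $\tilde\Phi=\Psi\Phi$.

Refine the fan so that $\tilde\Phi$ is linear on its cones. Apart from finitely many proper subspaces of $E$, a point $p\in\operatorname{ri}\sigma$ has two properties. It lies in the relative interior of a $k$-dimensional cone of the refined fan, and $\Phi p$ belongs to none of the subspaces defining $\rho$ other than its own $AE$. Fix such a $p$.

By lemma 3.1, $\tilde\Phi(u+v)=\tilde Au+\tilde\psi v$ near $p$. Since $\Psi$ does not increase distances,

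$$\tilde\psi v\cdot\tilde\psi\bar v\ge\psi v\cdot\psi\bar v.\tag{3.8}$$

For small $v$ the first component of $\tilde\psi v$ is $\rho(Ap+\psi v)$. This is at least $(1-\epsilon/4)\|v\|$, because $\psi v$ is orthogonal to $AE$. Consequently, for unit vectors,

$$\tilde\psi v\cdot\tilde\psi\bar v\ge2(1-\epsilon/4)^2-1\ge1-\epsilon.\tag{3.9}$$

*Step 4: goodness at $p$.* Put $G(v,\bar v)=\gamma(v,\bar v)+\tilde\psi v\cdot\tilde\psi\bar v-v\cdot\bar v$. We claim that $G\ge0$ on $T_0\times\bar T_0$. It suffices to consider unit vectors. If $\|v-\bar v\|<\delta$, use (3.7) and (3.8). Otherwise (3.6) and (3.9) give

$$G(v,\bar v)\ge\theta(1-v\cdot\bar v)-\epsilon\ge\theta\delta^2/2-\epsilon=0.$$

Divide $T$ and $\bar T$ into simplicial cones on which $\tilde\psi$ is linear. Take one cone from each, with generators $v_i$ and $\bar v_j$. For $a=u+\sum\alpha_iv_i$ and $\bar a=\bar u+\sum\bar\alpha_j\bar v_j$ near $p$, with $u,\bar u\in E$ and $\alpha_i,\bar\alpha_j\ge0$, we have

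$$\Gamma_{\tilde\Phi}(a,\bar a)=\sum_i\alpha_i\gamma(v_i,\bar u)+\sum_j\bar\alpha_j\gamma(u,\bar v_j)+\sum_{i,j}\alpha_i\bar\alpha_jG(v_i,\bar v_j).$$

The first two sums have nonnegative terms. A term of the last sum can be negative only if $v_i\notin T_0$ or $\bar v_j\notin\bar T_0$. By (3.5), the corresponding coefficient in the first or second sum is then bounded away from zero near $p$. All $\alpha_i,\bar\alpha_j$ tend to zero as $a,\bar a\to p$, so the first two sums absorb the negative terms. Thus $\tilde\Phi$ is good at $p$. □

## 4. Construction of the block

Let $\varphi$ be convex, with a square decomposition (2.2). Passing to the affine hull, we assume that $Y$ has interior points. Cut $Y$ by finitely many hyperplanes into closed cells $Y_1,\ldots,Y_M$ of full dimension, on which $l$ and $z$ agree with affine maps $l_i$ and $z_i$.

To include unbounded cells we use homogeneous coordinates $\eta=(y,s)$. Let $C_i$ be the closed cone generated by $Y_i\times\{1\}$, and regard $l_i,z_i$ as linear maps of $\eta$. Suppose that $Y_a$ and $Y_b$ are adjacent across a hyperplane $\omega=0$, where the linear form $\omega$ is nonnegative on $C_b$. By continuity there are a vector $d$ and a number $\beta$ with

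$$z_b-z_a=\omega d,\qquad l_b-l_a=\omega\beta.$$

Put $\kappa(\zeta,s)=d\cdot\zeta+\beta s$. Across the common facet, the gradient of $\varphi$ jumps by $\kappa(z(y),1)\nabla_y\omega$. Convexity, homogeneity and continuity therefore give

$$\kappa(z(\eta),s)\ge0\quad\text{on the wall }C_a\cap C_b.\tag{4.1}$$

A point of $C_i\cap C_j$ lies on every hyperplane separating the two cells, and one can pass from $Y_i$ to $Y_j$ through walls on these hyperplanes only. Hence the pieces agree on $C_i\cap C_j$, also when $s=0$. They define piecewise linear maps $l,z$ on the union of the $C_i$.

Define the bilinear forms

$$\gamma_{ij}(\eta,\bar\eta)=z_i(\eta)\cdot\big(z_j(\bar\eta)-z_i(\bar\eta)\big)+s\,\big(l_j(\bar\eta)-l_i(\bar\eta)\big).$$

Let $y\in Y_i$, $\bar y\in Y_j$, $s=\bar s=1$, and let $g$ be the gradient at $y$ of the $i$-th piece of $\varphi$. Direct expansion gives

$$\varphi(\bar y)-\varphi(y)-g\cdot(\bar y-y)=\gamma_{ij}(\eta,\bar\eta)+\tfrac12\|z(\bar y)-z(y)\|^2.\tag{4.2}$$

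We write $\eta_\tau=(1-\tau)\eta+\tau\bar\eta$ for $0\le\tau\le1$. This segment is *generic* if its ends are interior to $C_i$ and $C_j$ and it crosses the hyperplanes one at a time. The pairs of ends of generic segments are dense in $C_i\times C_j$. If $\omega_k,\kappa_k$ belong to the walls crossed, then every $\omega_k$ is nonnegative on $C_j$, and addition of the jumps gives

$$\gamma_{ij}(\xi,\bar\xi)=\sum_k\omega_k(\bar\xi)\,\kappa_k\big(z_i(\xi),s(\xi)\big)\quad\text{for all }\xi,\bar\xi.\tag{4.3}$$

Finally put $\theta=1/(2M)$ and, on $C_i\times C_j$,

$$Q(\eta,\bar\eta)=\gamma_{ij}(\eta,\bar\eta)+\tfrac12(1-\theta)\|z(\bar\eta)-z(\eta)\|^2,$$

$$\nu(\eta,\bar\eta)=l(\eta)+l(\bar\eta)-2\int_0^1l(\eta_\tau)\,d\tau.$$

**Lemma 4.1:** On $C_i\times C_j$,

$$Q(\eta,\bar\eta)\ge\frac1{4M}\max_\tau\|z(\eta_\tau)-z(\eta)\|^2-(\bar s-s)\,\nu(\eta,\bar\eta).\tag{4.4}$$

*Proof:* Both sides are continuous, so we may take a generic segment. Write $z(\tau),l(\tau),s(\tau)$ for the values along it. Let $[\dot z]_k$ and $[\dot l]_k$ be the jumps of the derivatives at the crossing times $\tau_k$. Relations (4.3) and (4.1) read

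$$\gamma_{ij}(\eta,\bar\eta)=\sum_k(1-\tau_k)\big(z(0)\cdot[\dot z]_k+s(0)[\dot l]_k\big),\qquad z(\tau_k)\cdot[\dot z]_k+s(\tau_k)[\dot l]_k\ge0.$$

Therefore

$$\gamma_{ij}(\eta,\bar\eta)\ge-\sum_k(1-\tau_k)\big(z(\tau_k)-z(0)\big)\cdot[\dot z]_k-(\bar s-s)\sum_k\tau_k(1-\tau_k)[\dot l]_k.$$

The last sum equals $\nu$, by two integrations by parts. Taylor's formula for $\frac12\|z(\tau)-z(0)\|^2$ shows that the first sum equals

$$\tfrac12\|z(1)-z(0)\|^2-\int_0^1(1-\tau)\|\dot z\|^2d\tau.$$

The segment has at most $M$ pieces. If $\Delta_k$ are the increments of $z$ on them, the integral is at least $\frac12\sum\|\Delta_k\|^2$, and hence at least $\frac1{2M}\max_\tau\|z(\tau)-z(0)\|^2$. Subtracting $\frac\theta2\|z(1)-z(0)\|^2$ gives (4.4). □

**Lemma 4.2:** Let $(\eta,\bar\eta)\in C_i\times C_j$ satisfy $s=\bar s$ and $Q(\eta,\bar\eta)=0$. Then $z(\eta)=z(\bar\eta)$ and

$$\gamma_{ij}(\eta,\bar\xi)\ge0\ \ (\bar\xi\in C_j),\qquad\gamma_{ij}(\xi,\bar\eta)\ge0\ \ (\xi\in C_i).\tag{4.5}$$

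*Proof:* By (4.4), $z$ has a constant value $e$ on the segment, and so $\gamma_{ij}(\eta,\bar\eta)=0$. Approximate the segment by generic ones which all cross the same walls. Each of these walls is closed and therefore contains a point of the segment. By (4.1), $\kappa_k(e,s)\ge0$. Now (4.3) gives the first inequality.

For the second, apply (4.4) to $(\eta+t\xi,\bar\eta)$, divide by $t$, and let $t\downarrow0$. The result is

$$\gamma_{ij}(\xi,\bar\eta)\ge s(\xi)\,\nu(\eta,\bar\eta).$$

It remains to show that $l$ is convex on the segment, for then $\nu\ge0$. If $s>0$, this follows from the convexity of $\varphi$ and the constancy of $z$.

If $s=0$, then $\eta_\tau=(r_\tau,0)$ with $r_\tau$ a recession direction of $Y$. Fix $y_0\in Y$. For each $\tau$ and all large $\lambda$, the point $y_0+\lambda r_\tau$ lies in a fixed cell $Y_{k(\tau)}$. Hence

$$\lim_{\lambda\to\infty}\frac{\varphi(y_0+\lambda r_\tau)-\frac12\lambda^2\|e\|^2}{\lambda}=l(\eta_\tau)+e\cdot z_{k(\tau)}(y_0,1).$$

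The limit is convex in $\tau$, and thus continuous on $(0,1)$. Its last term takes finitely many values, so that term is constant on $(0,1)$. Therefore $l(\eta_\tau)$ is convex on $(0,1)$, and by continuity on $[0,1]$. □

**Lemma 4.3:** There is a $\mu>0$ such that the map $X(\eta)=(z(\eta),\mu s)$ satisfies, for all $i$ and $j$,

$$\gamma_{ij}(\eta,\bar\eta)+\tfrac12(1-\theta)\|X(\eta)-X(\bar\eta)\|^2\ge0\quad\text{on }C_i\times C_j.\tag{4.6}$$

*Proof:* We must show that $Q\ge-c(\bar s-s)^2$ for some constant $c$. Regard $Q$ as a quadratic form in the pair $w=(\eta,\bar\eta)$. Let $W$ be the part of $C_i\times C_j$ where $s=\bar s$, and let $Z$ be the set of zeros of $Q$ in $W$. By (4.4), $Q\ge0$ on $W$. By theorem A.2 and homogeneity, $Q(w)\ge c_1\operatorname{dist}(w,Z)^2$ on $W$ for some $c_1>0$.

Suppose that $\bar s\ge s$. Since $Y_j$ is the sum of a polytope and its recession cone, we can write $w=w_1+w_2$ with

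$$w_1\in W,\qquad w_2=(0,\bar\xi),\qquad\bar\xi\in C_j,\qquad\|w_2\|\le c_2|\bar s-s|.$$

If $\bar s<s$, we do the same with $w_2=(\xi,0)$ and $\xi\in C_i$. Let $w_0$ be a point of $Z$ nearest to $w_1$. Lemma 4.2 gives $\nabla Q(w_0)\cdot w_2\ge0$. Hence, for a constant $c_3$,

$$Q(w)=Q(w_1)+\nabla Q(w_1)\cdot w_2+Q(w_2)\ge c_1\|w_1-w_0\|^2-c_3\|w_1-w_0\|\,\|w_2\|-c_3\|w_2\|^2.$$

The right side is at least $-(c_3+c_3^2/4c_1)\|w_2\|^2$. □

**Theorem 4.1:** If a convex function has a square decomposition, it has a tight one in which $l$ is changed only by a constant. Hence it is a value function.

*Proof:* We first transfer (4.6) to the range of $X$. Choose finitely many generators for each $C_i$. Call a cone a *section* of $C_i$ if it is spanned by generators whose images under $X$ are linearly independent. The map $X$ is injective on a section. Thus each pair of sections of $C_i$ and $C_j$ gives a triple $(K,\bar K,\gamma)$, consisting of their images and the transferred form $\gamma_{ij}$. By (4.6) and theorem 3.1, there is a folding $\Phi$ with

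$$\gamma_{ij}(\eta,\bar\eta)+\Phi X(\eta)\cdot\Phi X(\bar\eta)-X(\eta)\cdot X(\bar\eta)\ge0\tag{4.7}$$

whenever $\eta$ and $\bar\eta$ lie in sections.

This extends to all of $C_i\times C_j$. The nonnegative combinations of generators with a given image form a polyhedron of coefficient vectors, whose vertices are basic solutions. Hence each $\eta\in C_i$ is a convex combination of section points with the same image, plus some $\xi\in C_i$ with $X(\xi)=0$. Applying (4.6) to large multiples of $\xi$ shows that $\gamma_{ij}(\xi,\cdot)\ge0$ on $C_j$. The same reasoning applies to the second argument, and bilinearity gives (4.7).

Now put $\tilde z(y)=\Phi(z(y),\mu)$ and $\tilde l=l-\mu^2/2$. Then $\varphi=\tilde l+\frac12\|\tilde z\|^2$. For $s=\bar s=1$, inequality (4.7) says that the right side of (4.2) is at least $\frac12\|\tilde z(\bar y)-\tilde z(y)\|^2$. The new decomposition is therefore tight, and lemma 2.2 applies. □

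## 5. Functions which are value functions

**Theorem 5.1:** Let $\varphi$ be strictly convex and piecewise quadratic on a nonempty polyhedron $Y$. Then $\varphi-\frac\epsilon2\|y\|^2$ is strictly convex for all small $\epsilon>0$. For every $\epsilon>0$ with this property there are $c,B,D,h$ such that

$$\varphi(y)=c+\min_x\{\tfrac12\|x\|^2+\tfrac\epsilon2\|y\|^2\mid B'x+D'y\le h\}.\tag{5.1}$$

Consequently the value functions of strictly convex quadratic programs are exactly the strictly convex piecewise quadratic functions.

*Proof:* Work in the affine hull of $Y$, and cut $Y$ into cells as in section 4. The Hessians on the cells are positive definite. If $\epsilon$ is less than all their eigenvalues, then along any segment $\varphi-\frac\epsilon2\|y\|^2$ has positive second derivatives and the same nonnegative jumps of slope as $\varphi$. It is therefore strictly convex.

Let $\frac12y'H_iy+b_i\cdot y+c_i$ be the pieces of this strictly convex function. For large $c_0$, all the forms

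$$y'H_iy+2s\,b_i\cdot y+(2c_i+c_0)s^2$$

are positive definite. As in section 4, they agree on the intersections $C_i\cap C_j$. Lemma A.1, evaluated at $s=1$, gives

$$\varphi(y)-\tfrac\epsilon2\|y\|^2=-c_0/2+\tfrac12\|z(y)\|^2.$$

By theorem 4.1 there is a tight decomposition with constant $l$. The variable $x_0$ in (2.5) is then fixed, and (5.1) follows. Conversely, averaging optimal solutions shows that a strictly convex $f$ has a strictly convex value function. □

*Remark 5.1:* Suppose that the active rows $\underline B'$ at a solution of (5.1) are independent. Then $x=\underline B(\underline B'\underline B)^{-1}(\underline h-\underline D'y)$, so the pseudoinverse elimination of [2] is exact for as long as the active set is unchanged. Theorem 5.1 shows that even these blocks, if their size is unrestricted, impose no further structure on the reduced function.

**Theorem 5.2:** Let $\varphi$ be convex, piecewise quadratic and differentiable on $\mathbb R^{n_0}$. Then $\varphi$ is a value function. Moreover, let $\Lambda>0$ be a Lipschitz constant of $\nabla\varphi$ and let $\lambda>\Lambda$. There is a polyhedron $W\subseteq\mathbb R^n\times\mathbb R^{n_0}$, for some $n$, such that $\nabla\varphi(y)$ consists of the last $n_0$ components of the point of $W$ nearest to $(0,\lambda y)$.

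*Proof:* The conjugate $\varphi^*$ is convex and piecewise quadratic [3, theorem 11.14], and $\varphi^*(g)-\|g\|^2/2\Lambda$ is convex [3, proposition 12.60]. Apply theorem 5.1 with $\epsilon=1/\lambda$ and rescale $x$. For some polyhedron $W$,

$$\varphi^*(g)=c+\min_x\{\|(x,g)\|^2/2\lambda\mid(x,g)\in W\}.$$

Taking conjugates again, we obtain

$$\varphi(y)+c=\max_{w\in W}\{(0,y)\cdot w-\|w\|^2/2\lambda\}=\min_u\{\delta_W^*(u)+\tfrac\lambda2\|(0,y)-u\|^2\},$$

where $\delta^*_W$ is the support function of $W$. The last problem is a quadratic program, because $\delta_W^*$ is polyhedral. The maximizer in the first problem is the projection of $(0,\lambda y)$ on $W$. Its part $g$ maximizes $g\cdot y-\varphi^*(g)$, and so equals $\nabla\varphi(y)$. □

*Remark 5.2:* If $n_0=1$, every convex piecewise quadratic function is a value function. Indeed, let $z$ be a primitive of $\sqrt{\ddot\varphi}$. Then $\varphi-z^2/2$ is piecewise affine.

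On a bounded domain, chains are the only source of difficulty.

**Theorem 5.3:** In theorem 2.1, (b) implies (c). If $Y$ is bounded, (c) implies (b).

*Proof:* Suppose that (2.2) has $M$ pieces. By (2.4), a chain lies in a set on which $z$ is constant. This set is the union of at most $M$ polyhedra, on each of which $\varphi$ is affine. Two points in one connected component of such a union can be joined by at most $M$ segments, each lying in one of the polyhedra. This gives (c).

Now let $Y$ be bounded and assume (c). Cut $Y$ into cells $Y_i$, of full dimension in its affine hull, on which $\varphi$ has Hessians $H_i$. Let $V$ be the disjoint union of the polytopes $H_i^{1/2}Y_i$. Since the pieces of $\varphi$ agree on $Y_i\cap Y_j$, the rule

$$h_{ij}:\ H_i^{1/2}y\mapsto H_j^{1/2}y,\qquad y\in Y_i\cap Y_j,$$

defines an isometry between two polytopes in $V$. Consider the equivalence relation generated by these maps.

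The function $\varphi$ is affine on a segment in $Y_i$ exactly when $H_i^{1/2}y$ is constant on it. Hence two points of $V$ are equivalent exactly when they come from points joined by a chain. Each segment of a chain is cut by the cells into a bounded number of parts. By (c), equivalent points are therefore related by a composition of a bounded number of maps $h_{ij}$. There are finitely many such compositions, so lemma A.2 applies.

Let $\chi$ be the map which it provides, and put $z(y)=\chi(H_i^{1/2}y)$ on $Y_i$. This is well defined and piecewise affine. On each of its full-dimensional pieces, $\frac12\|z\|^2$ has the same Hessian as $\varphi$. Thus $\varphi-\frac12\|z\|^2$ is piecewise affine. □

## 6. Counterexamples and computational aspects

Write $t^+=\max(t,0)$ and $t^-=\max(-t,0)$.

**Theorem 6.1:** The following functions are convex and piecewise quadratic, with four pieces each, and neither is a value function:

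$$\varphi_1(y)=\|y\|^2+2y_2^+|y_1-1|+2y_2^-|y_1+1|\quad\text{on }\mathbb R^2,\tag{6.1}$$

$$\varphi_2(y)=\|y\|^2+2y_3^+|y_1|+\tfrac25y_3^-|3y_1+4y_2|\quad\text{on }[-1,1]^3.\tag{6.2}$$

*Proof:* We have

$$\varphi_1=(|y_1-1|+y_2)^2+2y_1-1\ \ (y_2\ge0),\qquad\varphi_1=(|y_1+1|-y_2)^2-2y_1-1\ \ (y_2\le0).$$

Each expression is convex on its halfplane. By (6.1), the slope does not decrease where a line crosses the axis $y_2=0$. Hence $\varphi_1$ is convex.

For $a\ge0$ the paths

$$(1-a,0),\ (1,a),\ (1+a,0)\qquad\text{and}\qquad(-1-a,0),\ (-1,-a),\ (-1+a,0)\tag{6.3}$$

are chains. In a square decomposition, $z(t,0)$ would therefore be symmetric about both $t=1$ and $t=-1$. It would be periodic, and hence bounded. Since $l$ grows at most linearly, this contradicts $\varphi_1(t,0)=t^2$.

For $\varphi_2$, put $u=(y_1,y_2)$. Let $e=(1,0)$ when $y_3\ge0$ and $e=(3/5,4/5)$ when $y_3\le0$. On each half of the cube,

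$$\varphi_2=(|e\cdot u|+|y_3|)^2+\|u-(e\cdot u)e\|^2.$$

Convexity follows as before. For $\|u\|\le1$, a chain through $(u-(e\cdot u)e,\pm|e\cdot u|)$ joins $(u,0)$ to its reflection in the line $e\cdot u=0$.

Thus $z(u,0)$ would be invariant on the unit disc under both reflections, and so under rotation by $2\arccos(3/5)$. This angle is an irrational multiple of $\pi$, so $z(u,0)$ would be constant on circles about the origin. Its affine pieces in the disc would then be constant. By (2.4), this contradicts $\varphi_2(u,0)=\|u\|^2$. □

By theorem 5.1, an arbitrarily small multiple of $\|y\|^2$ turns either example into a value function. The block must grow as this multiple decreases.

**Theorem 6.2:** For $\epsilon>0$, every block (2.1) with value function $\varphi_1+\epsilon\|y\|^2$ has $m\ge\frac12\log_2\big(1/(32\epsilon)\big)$ constraints.

*Proof:* Take $z$ from lemma 2.1. By (2.4), it changes by at most $2a\sqrt\epsilon$ along each segment in (6.3). Reflecting first about $1$ and then about $-1$ gives, for $t\ge4$,

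$$\|z(t,0)-z(t-4,0)\|\le4\sqrt\epsilon\,(|t-1|+|t-3|)\le8t\sqrt\epsilon.$$

If $z(\cdot,0)$ were affine on $[t-4,t]$, then (2.4) would make the left side at least $4\sqrt2$. Hence $z(\cdot,0)$ has a breakpoint in $(4k-4,4k)$ for every positive integer $k<(32\epsilon)^{-1/2}$. By lemma 2.1 it has at most $2^m-1$ breakpoints. □

Thus no bound on the block can depend only on the dimension and the number of pieces, even for strictly convex functions. The construction of sections 3 and 4 is finite, but we make no claim that it is efficient.

## Appendix 1

### Piecewise linear isometries and an error bound

The first theorem is due to Zalgaller [11] in low dimensions and was extended by Krat and Akopyan. A stronger form, valid in all dimensions, is proved by Minemyer [13].

**Theorem A.1** [13]**:** Let every simplex of a finite simplicial complex carry a Euclidean metric, and let these metrics agree on common faces. Then there are a subdivision of the complex and a continuous map into a Euclidean space which is an affine isometry on each simplex of the subdivision. □

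**Theorem A.2** (Luo–Sturm [14])**:** Let $q$ be a quadratic function whose set $Z$ of zeros in a polytope is nonempty. Then there is a $c$ such that $\operatorname{dist}(w,Z)\le c|q(w)|^{1/2}$ on that polytope. □

**Lemma A.1:** Let the polyhedral cone $C$ be a finite union of polyhedral cones, on each of which the function $F$ agrees with a positive definite quadratic form. Then $F=\|\chi\|^2$ for a piecewise linear map $\chi$ on $C$.

*Proof:* Refine the cones to a complex of simplicial cones, and choose a nonzero point on each of its rays. The simplices spanned by the origin and the chosen points of each cone form a simplicial complex. The forms give these simplices Euclidean metrics which agree on common faces. Let $\chi$ be given by theorem A.1, with $\chi(0)=0$. On each simplex of the subdivision which contains the origin, $\chi$ is linear and $\|\chi\|^2=F$. These simplices cover a neighborhood of the origin in $C$, and we extend $\chi$ from them by homogeneity. □

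**Lemma A.2:** Let $V$ be a disjoint union of finitely many Euclidean polytopes. Let an equivalence relation on $V$ be the union of the graphs of finitely many isometries $h$ between polytopes in $V$. Then there is a continuous map $\chi$ from $V$ into a Euclidean space which is constant on equivalence classes and is an affine isometry on each simplex of some triangulation.

*Proof:* We may include the inverses among the maps $h$. Call a set *saturated* if it is a union of classes. We prove the following by induction on $k$, starting from the empty set.

> Let $W\subseteq V$ be a saturated finite union of polytopes of dimension at most $k$. Let $\mathcal F$ be a finite family of polytopes containing the domains of all $h$. Then $W$ has a triangulation in which each $W\cap F$, $F\in\mathcal F$, is a subcomplex, and in which each $h$ maps the simplices in its domain onto simplices.

Cut $V$ by hyperplanes so that $W$ and the members of $\mathcal F$ are unions of cells. Let $W_1$ be the smallest saturated set containing the cells of $W$ of dimension less than $k$. It is a finite union of polytopes of dimension less than $k$.

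The set $W\setminus W_1$ has finitely many connected components. Each is open in a $k$-dimensional cell, and so lies either inside or outside the domain of each $h$. Since the same holds for $h^{-1}$, the map $h$ carries a component in its domain onto a component.

Choose one component $U$ from each class of components. The maps $h$ which carry $U$ onto itself restrict to a finite group. Indeed, a composition of two of them has its graph in the relation, so it agrees with some $h$ on an open subset of $U$, and hence on $U$. Cut the affine hull of $U$ by a finite family of hyperplanes which contains the boundary of $U$ and is invariant under this group. This divides the closure of $U$ into convex $k$-dimensional polytopes. Transfer the division to the equivalent components. By invariance, the result does not depend on the maps used.

The union $W_2$ of $W_1$ and the relative boundaries of these polytopes is saturated and has dimension less than $k$. Triangulate it by induction, after adding the polytopes to $\mathcal F$. Then join the triangulated boundary of each polytope to its centroid. Since isometries preserve centroids, this completes the induction.

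Apply the result to $W=V$. After one barycentric subdivision, the identifications preserve the natural ordering of the vertices of each simplex. After a second, the quotient of $V$ is a simplicial complex. Its simplices inherit Euclidean metrics, because all identifications are isometries. Compose the quotient map with the map of theorem A.1. □

## Appendix 2

### A simple numerical example

Let $\varphi(y)=y^2/2$ for $|y|\le1$ and $\varphi(y)=|y|-\frac12$ otherwise. Remark 5.2 gives

$$z(y)=\max(-1,\min(1,y)),\qquad l(y)=(|y|-1)^+.$$

With $g=z(y)$, condition (2.3) reduces to $l(\bar y)\ge z(y)(\bar y-z(\bar y))$. This holds because $|z|\le1$ and $l(\bar y)=|\bar y-z(\bar y)|$. No folding is needed, in contrast to the example of section 1.

The graph of $(l,z)$ consists of the segment from $(-1,0,-1)$ to $(1,0,1)$ and two rays with directions $(\pm1,1,0)$. Taking its closed convex hull, lemma 2.2 yields the familiar block

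$$\varphi(y)=\min\{x_0+\tfrac12x^2\mid -x_0\le y-x\le x_0,\ -1\le x\le1\}.$$
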